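# LIMITS OF SCALE REGULARIZATION FOR $K$-DEGREE NEURAL NETWORKS: A HALF-SPACE LAW AND THE CRITICAL DEPTH

Claude

*Autonomous unpublished manuscript*

## Abstract

The known prediction guarantees for scale-regularized $k$-degree neural networks have constants that are doubly exponential in the depth $L$. We show that this growth belongs to the estimator itself. We consider bias-free networks with activation $\max\{z,0\}^k$, $k>1$, a Frobenius-norm regularizer, at least four neurons per hidden layer, and at least $n$ in the last one, where $n$ is the sample size. Let the regression function $g_*$ be bounded, and let the inputs be uniform, in fixed dimension, on the unit cube with an intercept or on the non-negative part of the sphere. If $k^L/\log n\to\infty$, then every global minimizer, at every tuning parameter, asymptotically copies the noisy responses inside a half-space and returns zero outside it. Its squared in-sample error is therefore at least $\mathbb E\min\{\sigma^2,g_*^2\}-o(1)$, where $\sigma^2$ is the noise variance. For the cube, continuous $g_*\ne0$, and all widths at least $n$, the transition from success to failure occurs at $L=\log_k\log n+O(1)$.

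*Keywords:* $k$-degree neural networks; scale regularization; lower bound; regularization path; critical depth

2020 Mathematics Subject Classification: Primary 62G08; Secondary 62M45

## 1. Introduction

A network with more parameters than observations can fit pure noise, and norm penalties are a standard way to prevent this. Their use rests on the expectation that some tuning parameter keeps the signal and discards the noise. This paper determines the depth at which that expectation fails for activations of degree $k>1$.

The observations $(\mathbf x_i,y_i)\in\mathbb R^d\times\mathbb R$ follow the model

$$y_i=g_*(\mathbf x_i)+\epsilon_i,\qquad i\in\{1,\dots,n\}. \tag{1.1}$$

Fix a real number $k>1$ and let $f(z)=\max\{z,0\}^k$ act coordinatewise. For $\Theta=(W^L,\dots,W^0)$ with $W^l\in\mathbb R^{p_{l+1}\times p_l}$, $p_0=d$ and $p_{L+1}=1$, put

$$g_\Theta(\mathbf x):=W^Lf(\cdots W^1f(W^0\mathbf x)\cdots),\qquad \|\Theta\|_F^2:=\sum_{l=0}^L\|W^l\|_F^2 .$$

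We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_n$ for the root mean square over the sample. The training error is $T(\Theta):=\|y-g_\Theta\|_n^2$, and the prediction error is $\mathrm{err}(g):=\|g-g_*\|_n$.

Scale regularization was introduced for $k=1$ by Taheri *et al.* [11]. Chen *et al.* [1] extend it to $k>1$, with rectified powers as their examples. For their regularizer $\|\cdot\|_F^\beta$, the estimator is the same for every $\beta$, namely

$$(\hat\kappa,\hat\Omega)\in\operatorname*{arg\,min}_{\kappa\ge0,\ \|\Omega\|_F\le1}\big\{\|y-\kappa g_\Omega\|_n^2+\lambda\kappa\big\}. \tag{1.2}$$

Their bound on the squared error is of order $n^{-1/2}$ up to logarithms. Its constant is doubly exponential in $L$, and [1, Remark 3.1] singles out the dependence on depth as hard to improve by their method.

Earlier work does not decide whether this dependence is real. For $k=1$, Golowich *et al.* [2] lose only a factor $\sqrt L$. For power activations, Vardi *et al.* [13, Section 4.1] bound the Rademacher complexity and observe that a doubly exponential factor is unavoidable there, because the outputs themselves have that size. Such a factor says nothing about (1.2), since a common rescaling of the outputs is absorbed by $\lambda$. Nakhleh and Nowak [7] study the complexity of deep norm-bounded classes, including those built from rectified powers. On the negative side, Kohler and Krzyżak [4] show that unregularized over-parametrized least squares can fail. The work closest in spirit to ours is that of Jacot [3], who shows that very deep ReLU networks with weight decay favour fitting the data through a narrow bottleneck. We know of no earlier lower bound for (1.2) with $k>1$ that holds at all tuning parameters.

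**Motivation and definition of efficient networks.** A lower bound should survive any rule for choosing $\lambda$, even one that knows $g_*$. We therefore study the whole regularization path at once.

**Definition 1.1.** (*Efficiency.*) A parameter $\Theta$ is efficient if $T(\Theta)\le T(\Gamma)$ for every $\Gamma$ of the same architecture with $\|\Gamma\|_F\le\|\Theta\|_F$.

Two facts govern efficient networks. First, $g_\Theta$ is homogeneous of degree $k^L$ in $\mathbf x$, so enlarging the region where it is non-negligible costs a factor of order $\exp(ck^L)$ in $\kappa$. Second, memorizing $n$ well-separated points in that region costs only a factor $\exp(O(L^2+\log n))$. When $k^L$ is much larger than $\log n$, the penalty thus decides where the network fits the data, but no longer how closely.

**Novelties and contributions.** Our results concern networks whose last hidden layer has at least $n$ neurons.

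(i) For non-negative inputs with separated directions, we prove a deterministic inequality that compares every efficient network with the rule "copy $y_i$ inside a half-space, return zero outside" (Theorem 2.1). For two standard random designs it gives the limiting error along the whole path (Theorem 3.1).

(ii) For wide networks on the cube and continuous $g_*\neq0$, we locate the critical depth at $\log_k\log n$ up to an additive constant (Theorem 3.2). In particular, the constant in [1, Corollary 3.1] cannot be reduced below $\exp(ck^L)$ unless the required sample size is that large (Remark 3.1).

(iii) We give lower bounds for the out-of-sample risk on a grid design (Theorem 3.3), and for inputs on the whole sphere in high dimension when $|g_*|$ is bounded away from zero (Theorem 3.4).

Section 2 contains the deterministic results and Section 3 the statistical examples. Section 4 discusses their scope. All proofs are in Appendix A.

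## 2. Framework and half-space law

### 2.1. The scale of a $k$-degree network

Put $K:=k^L$, $D:=1+k+\dots+k^L$ and $\pi_l:=k^{L-l}/D$, and define

$$\rho(\Theta):=\prod_{l=0}^L\|W^l\|_F^{\,k^{-l}},\qquad A_L:=\prod_{l=0}^L\pi_l^{\,k^{L-l}/2}.$$

The following proposition is the $k$-degree form of the usual layer-balancing argument; see [8].

**Proposition 2.1.**

(i) *We have $\rho(\Theta)^K\le A_L\|\Theta\|_F^D$. For every $\Gamma$ there is a $\Gamma'$ of the same architecture with $g_{\Gamma'}=g_\Gamma$ and $A_L\|\Gamma'\|_F^D=\rho(\Gamma)^K$.*

(ii) *If $\Theta$ is efficient and $\rho(\Gamma)\le\rho(\Theta)$, then $T(\Theta)\le T(\Gamma)$.*

(iii) *For every $\lambda\ge0$ and every solution of (1.2), we have $\hat\kappa g_{\hat\Omega}=g_\Theta$ for an efficient $\Theta$. Every minimizer of $T(\Theta)+\lambda\|\Theta\|_F^\beta$, $\beta>0$, is also efficient.*

### 2.2. The half-space law

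**Assumption 2.1.** We have $n\ge2$, $L\ge3$, $p_1,\dots,p_{L-1}\ge4$, and $p_L\ge n$.

Two non-zero vectors are called $\Delta$-separated if the sine of the angle between them is at least $\Delta$. For $\mathbf v\in\mathbb R^d$, let

$$H_{\mathbf v}:=\{\mathbf x\colon \mathbf v\cdot\mathbf x>1\},\qquad Q(\mathbf v):=\frac1n\sum_{i=1}^ny_i^2\,1_{H_{\mathbf v}}(\mathbf x_i).$$

The symbol $y1_H$ denotes the vector with entries $y_i1_H(\mathbf x_i)$.

**Theorem 2.1.** *Let Assumption 2.1 hold and let $0<\Delta\le1$. Suppose that $\mathbf x_i\in[0,\infty)^d\setminus\{\mathbf 0\}$ and $|y_i|\le1/\Delta$ for all $i$, and that any two observations either coincide or have $\Delta$-separated inputs. Put*

$$\delta:=C_k\,\frac{L^2+\log(nd/\Delta)}{k^L},$$

*where $C_k\ge1$ is a suitable constant depending only on $k$. Then, for every efficient $\Theta$, there is a $\mathbf w\in[0,\infty)^d$ with $|\mathbf w|=e^\delta\rho(\Theta)$ such that*

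$$|g_\Theta(\mathbf x)|\le\frac{\Delta}{2n}\quad\text{for all }\mathbf x\in[0,\infty)^d\setminus H_{\mathbf w}, \tag{2.1}$$

*and, for all $\mathbf v\in[0,\infty)^d$ with $|\mathbf v|\le e^{-2\delta}|\mathbf w|$,*

$$\|g_\Theta-y1_{H_{\mathbf w}}\|_n^2\le Q(\mathbf w)-Q(\mathbf v)+\frac1n. \tag{2.2}$$

No statistical model is assumed here. With $\mathbf v=e^{-2\delta}\mathbf w$, the right-hand side of (2.2) involves only the observations in the slab $1<\mathbf w\cdot\mathbf x\le e^{2\delta}$, which is thin when $\delta$ is small.

Inequality (2.2) also tells us which half-space is selected. Its left-hand side is non-negative, so $Q(\mathbf w)\ge Q(\mathbf v)-1/n$ for every admissible $\mathbf v$. The half-space is thus chosen to capture the squared responses, with no distinction between signal and noise.

## 3. Examples: the cube and the sphere

**Assumption 3.1.** The inputs are i.i.d., and $|g_*|\le b$ on their support. The noise variables are i.i.d., independent of the inputs, and centered, with variance $\sigma^2>0$ and a finite fourth moment.

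In asymptotic statements, $k$, $d$, $g_*$ and the noise law are fixed, while the depth and the widths may depend on $n$. We use two designs, each with $d\ge2$.

- **(C)** $\mathbf x=(1,\mathbf u)$, with $\mathbf u$ uniform on $[0,1]^{d-1}$.
- **(S)** $\mathbf x$ is uniform on $\{\mathbf x\in[0,\infty)^d\colon|\mathbf x|=1\}$.

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold with design* (C) *or* (S), *and put*

$$r_n:=\Big(\frac{L^2+\log n}{k^L}+\frac1{\sqrt n}\Big)^{1/4}.$$

*With probability at least $1-Cn^{-1/4}$, for every efficient $\Theta$ there is a set $H=H_{\mathbf w}$ such that $\|g_\Theta-y1_H\|_n\le Cr_n$ and*

$$\Big|\mathrm{err}^2(g_\Theta)-\sigma^2\,\mathbb P(\mathbf x\in H)-\mathbb E\big[g_*(\mathbf x)^21_{\{\mathbf x\notin H\}}\big]\Big|\le Cr_n. \tag{3.1}$$

*In particular, on the same event, for all $\lambda\ge0$ and all solutions of (1.2),*

$$\mathrm{err}^2(\hat\kappa g_{\hat\Omega})\ge\mathbb E\min\{\sigma^2,g_*(\mathbf x)^2\}-Cr_n. \tag{3.2}$$

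*The constant $C$ depends only on $k$, $d$, $b$ and the noise law.*

The next theorem shows that removing a bounded number of layers at the threshold restores accuracy.

**Theorem 3.2.** *Let Assumption 3.1 hold with design* (C), *let $g_*$ be continuous, and let all hidden layers have width at least $n$. For every $t>0$ there is a constant $C_t$, independent of $n$, for which the following hold with probability tending to one as $n\to\infty$.*

(i) *If $1\le L\le\log_k\log n-C_t$, then, for a suitable deterministic $\lambda>0$, every solution of (1.2) satisfies $\mathrm{err}^2(\hat\kappa g_{\hat\Omega})\le t$.*

(ii) *If $L\ge\log_k\log n+C_t$, then, for every $\lambda\ge0$, every solution satisfies $\mathrm{err}^2(\hat\kappa g_{\hat\Omega})\ge\mathbb E\min\{\sigma^2,g_*(\mathbf x)^2\}-t$.*

The failure is not caused by misspecification. Under (C), the constant $a$ equals $ax_1^K$, which is a network of width one at every depth. It therefore falls within the parametric setting of [1, Corollary 3.1].

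**Corollary 3.1.** *Let Assumptions 2.1 and 3.1 hold with design* (C) *and $g_*\equiv a$. If $n\to\infty$ and $\log n=o(k^L)$, then the infimum of $\mathrm{err}^2(\hat\kappa g_{\hat\Omega})$ over all $\lambda>0$ and all solutions of (1.2) converges in probability to $\min\{\sigma^2,a^2\}$.*

Optimal tuning is thus asymptotically no better than returning either zero or the raw data. The sample mean, in contrast, has expected squared error $\sigma^2/n$.

**Remark 3.1.** Since $g_\Theta(r\mathbf x)=g_{r^{K/D}\Theta}(\mathbf x)$, multiplying all inputs by $r>0$ does not change the fitted values of efficient networks. The obstruction is therefore not removed by rescaling the inputs so that $|\mathbf x|\le1$.

Nor is it explained by a large true scale $\kappa_*$. Multiply the inputs of design (C) by $r=A_L^{-1/K}$, which is bounded in $L$ because $\pi_l\ge k^{-l}(1-1/k)$. By Proposition 2.1(i), the function $g_*\equiv1$ then has a representation with $\kappa_*=1$. Take $n=\lfloor\exp(ck^L)\rfloor$ with $c$ small, and all widths equal to $n$. By (3.2), the squared error is at least $\frac12\min\{\sigma^2,1\}$ for every $\lambda$, with probability tending to one as $L\to\infty$. Hence any high-probability guarantee of the form

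$$\mathrm{err}^2\le B_L\,\kappa_*\,n^{-\alpha}\log^{\gamma}(nP)\qquad\text{for all }n\ge n_L,$$

with fixed $\alpha>0$ and $\gamma\ge0$, and with $P$ the number of parameters, must have $\max\{B_L,n_L\}\ge\exp(c'k^L)$ for large $L$. For inputs of bounded norm, Lemma A.5 and (A.4) give such a guarantee with $B_L=\exp(O(k^L))$.

We next consider the prediction risk $\mathrm{risk}(g):=\mathbb E_{(\mathbf x,y)}(g(\mathbf x)-y)^2$ on a new observation.

**Theorem 3.3.** *Let Assumptions 2.1 and 3.1 hold with $g_*\equiv a$ and $\mathbf x=(1,u)$, where $u$ is uniform on $\{1/n,2/n,\dots,1\}$. Let $t>0$. If $n\to\infty$ and $\log n=o(k^L)$, then, with probability tending to one, every efficient $\Theta$ satisfies*

$$\mathrm{risk}(g_\Theta)\ge\sigma^2+e^{-1}\,\mathbb E\min\{\epsilon_1^2,a^2\}-t.$$

For Gaussian noise and $a=\sigma$, this gives $\mathrm{risk}(g_\Theta)\ge1.18\,\mathrm{risk}(g_*)$. The remainder that accompanies the term $1.01\,\mathrm{risk}(g_*)$ in [1, Theorem 3.2] therefore cannot be made small in this range of depths.

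Finally, inconsistency does not require non-negative inputs.

**Theorem 3.4.** *Let Assumptions 2.1 and 3.1 hold, with $\mathbf x$ uniform on the whole unit sphere of $\mathbb R^d$ and $0<a\le|g_*|\le b$. There are $c>0$ and $d_0$, depending only on $k,a,b,\sigma$, with the following property. If $d\ge d_0$ is fixed, $n\to\infty$ and $n\le\exp(ck^L)$, then, with probability tending to one, every efficient $\Theta$ satisfies $\mathrm{err}^2(g_\Theta)\ge c$.*

## 4. Discussion

For wide networks with rectified power activations, guarantees for (1.2) can reach depth $\log_k\log n-O(1)$, and in general they cannot reach beyond $\log_k\log n+O(1)$. This is compatible with [1], where the depth is fixed and $n$ is large. By Proposition 2.1(iii), our lower bounds also apply to ordinary weight decay.

The results concern global minimizers, and say nothing about the networks reached by a particular algorithm. They use a wide last layer and, as in [1], an architecture without hidden biases. For the continuous designs we bound only the in-sample error, and the out-of-sample bound uses a design that depends on $n$. It remains open whether the interpolating end of the path can have small risk under (C) or (S).

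## Appendix A. Proofs in Sections 2 and 3

In Sections A.1 and A.2, $C$ denotes constants that depend only on $k$.

### A.1. Proof of Proposition 2.1

Multiplying $W^l$ by $c>0$ multiplies both $g_\Theta$ and $\rho(\Theta)^K$ by $c^{k^{L-l}}$. Also, $\rho(\Theta)=0$ implies $g_\Theta=0$.

(i) Since $\sum_l\pi_l=1$, the weighted inequality of arithmetic and geometric means gives $\prod_l(\|W^l\|_F^2/\pi_l)^{\pi_l}\le\|\Theta\|_F^2$. Raising this to the power $D/2$ proves the first claim. If $\rho(\Gamma)=0$, take $\Gamma'=0$. Otherwise define $s$ by $A_Ls^D=\rho(\Gamma)^K$, and rescale the $l$th matrix of $\Gamma$ to have norm $s\sqrt{\pi_l}$. This preserves $\rho$, hence also the function, and the new parameter has norm $s$.

(ii) By (i), $A_L\|\Gamma'\|_F^D=\rho(\Gamma)^K\le\rho(\Theta)^K\le A_L\|\Theta\|_F^D$. Therefore $T(\Theta)\le T(\Gamma')=T(\Gamma)$.

(iii) Take $\Theta=\hat\kappa^{1/D}\hat\Omega$. Any $\Gamma$ with $\|\Gamma\|_F\le\|\Theta\|_F$ can be written as $\hat\kappa^{1/D}\Omega$ with $\|\Omega\|_F\le1$. The pair $(\hat\kappa,\Omega)$ is feasible and has the same penalty, so $T(\Theta)\le T(\Gamma)$. The last claim holds because the penalty is non-decreasing in $\|\Theta\|_F$. □

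### A.2. Proof of Theorem 2.1

We first bound every network by a power of a linear function. Write $|\cdot|_{2k}$ for the $\ell_{2k}$ norm.

**Lemma A.1.** *For every $\Theta$ there is a matrix $U$ with $\|U\|_F=\rho(\Theta)$ such that $|g_\Theta(\mathbf x)|\le|U\mathbf x|_{2k}^K$ on $\mathbb R^d$. There is also a $\tilde{\mathbf w}\in[0,\infty)^d$ with $|\tilde{\mathbf w}|=\rho(\Theta)$ such that $|g_\Theta(\mathbf x)|\le(\tilde{\mathbf w}\cdot\mathbf x)^K$ on $[0,\infty)^d$.*

*Proof.* By homogeneity we may assume that all matrices have Frobenius norm one. Then $|f(W^l\mathbf z)|\le|W^l\mathbf z|_{2k}^k\le|\mathbf z|^k$. Iterating gives

$$|g_\Theta(\mathbf x)|\le|f(W^0\mathbf x)|^{K/k}\le|W^0\mathbf x|_{2k}^K,$$

so we take $U=W^0$. Let $\tilde w_j$ be the Euclidean norm of the $j$th column of $U$. Then $|\tilde{\mathbf w}|=\|U\|_F$. For $\mathbf x\in[0,\infty)^d$, the triangle inequality gives $|U\mathbf x|_{2k}\le|U\mathbf x|\le\tilde{\mathbf w}\cdot\mathbf x$. □

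The next two lemmas show that arbitrary values below such an envelope can be interpolated with almost no increase in $\rho$.

**Lemma A.2.** *Let $0<\gamma\le1$. Take at most $n$ points $t_i\in[0,1]$ at mutual distances at least $\gamma$, and real numbers $\zeta_i$. There are $s_1,\dots,s_n\in[-1,2]$ and $c_1,\dots,c_n\in\mathbb R$ such that*

$$\sum_{j=1}^nc_jf(t_i-s_j)=\zeta_i\ \text{ for all }i,\qquad\sum_{j=1}^n|c_j|\le Cn(n/\gamma)^k\max_i|\zeta_i|.$$

*Proof.* Let $q=\lceil k\rceil+1$ and

$$\Phi(t)=\sum_{j=0}^q(-1)^j\binom qjf(t+1-j).$$

Then $\Phi(0)=1$, and $\Phi=0$ on $(-\infty,-1]$. For $t\ge2q$, the mean value theorem for finite differences gives $\Phi(t)=f^{(q)}(\xi)$ for some $\xi\ge t/2$. Since $k-q\le-1$, it follows that $|\Phi(t)|\le C/t$ there. By continuity, there is a constant $C_0\ge q$ such that $|\Phi(t)|\le C_0/|t|$ for all $t\neq0$.

Put $h=\gamma/(2C_0n)$. The matrix $(\Phi((t_i-t_j)/h))_{i,j}$ has unit diagonal, and its off-diagonal absolute row sums are at most $1/2$. Hence the equations $\sum_j\alpha_j\Phi((t_i-t_j)/h)=\zeta_i$ have a solution with $\max_j|\alpha_j|\le2\max_i|\zeta_i|$. Expanding $\Phi$ gives an interpolant $\sum_j c_jf(t-s_j)$ with knots in $[-1,2]$ and

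$$\sum_j|c_j|\le2^{q+1}nh^{-k}\max_i|\zeta_i|.$$

It remains to reduce the number of terms. If more than $n$ coefficients are non-zero, the corresponding vectors $(f(t_i-s_j))_i$ satisfy a linear dependence. Move the coefficients along this dependence, in a direction in which $\sum_j|c_j|$ does not increase, until one of them vanishes. Repeating this step leaves at most $n$ terms. □

**Lemma A.3.** *Let Assumption 2.1 hold and let $0<\Delta\le1$. Take at most $n$ pairwise $\Delta$-separated points $\mathbf x_i\in\mathbb R^d$, a vector $\mathbf v\ne\mathbf 0$, and numbers $z_i$ such that*

$$|\mathbf v\cdot\mathbf x_i|\ge\Delta|\mathbf v||\mathbf x_i|>0,\qquad|z_i|\le|\mathbf v\cdot\mathbf x_i|^K/\Delta .$$

*Put $m=1$ if all $\mathbf v\cdot\mathbf x_i$ are positive, and $m=2$ otherwise. Then there is a $\Gamma$ with $g_\Gamma(\mathbf x_i)=z_i$ for all $i$ and*

$$\rho(\Gamma)\le m|\mathbf v|\exp\Big(C\,\frac{L^2+\log(n/\Delta)}K\Big).$$

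*Proof.* Let $\mathbf e=\mathbf v/|\mathbf v|$. We construct $\Gamma=(V^L,\dots,V^0)$, setting all unused weights to zero.

*Step 1: a separating projection.* This step is standard in memorization arguments; see [9]. Let $\xi_i=\mathbf x_i/(\mathbf e\cdot\mathbf x_i)$. Then $1\le|\xi_i|\le1/\Delta$, and $|\xi_i\pm\xi_j|\ge\Delta$ for $i\ne j$.

Let $G$ be a standard Gaussian vector in the span of the inputs. There are fewer than $n^2$ events of the form $|G\cdot(\xi_i\pm\xi_j)|<\Delta/(2n^2)$ with $i<j$, and each has probability less than $1/(2n^2)$. Also $\mathbb P(|G|^2>2n)\le1/2$. Choose an outcome that avoids all these events, and set $\theta=G/\sqrt{2n}$. Then $|\theta|\le1$, and the numbers $|\theta\cdot\xi_i|$ are at mutual distances at least $\Delta/(3n^3)$.

*Step 2: a main channel and a weak side channel.* Put $\eta=1/(2\sqrt K)$. The rows of $V^0$ are $\mathbf e$, then $-\mathbf e$ if $m=2$, and then $\pm\eta\Delta\theta$. Let $\mu_1$ be the sum of the first $m$ neurons and $\nu_1$ the sum of the other two. At the data points,

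$$\mu_1=|\mathbf e\cdot\mathbf x|^k,\qquad\nu_1=|\eta\Delta\,\theta\cdot\mathbf x|^k.$$

For $1\le l\le L-2$, layer $l+1$ consists of the two neurons

$$\mu_{l+1}=f(\mu_l),\qquad\nu_{l+1}=f(\eta(\mu_l+\nu_l)).$$

Thus $\|V^0\|_F^2$ and $\|V^1\|_F^2$ are at most $m(1+3\eta^2)$, and $\|V^l\|_F^2\le1+3\eta^2$ for $2\le l\le L-2$.

Consider the ratios $t_l=\nu_l/\mu_l$ at the data points. The values $t_1(\mathbf x_i)=(\eta\Delta|\theta\cdot\xi_i|)^k$ lie in $[0,1]$. Since $|s^k-s'^k|\ge|s-s'|^k$ for $s,s'\ge0$, their mutual distances are at least $(\eta\Delta^2/(3n^3))^k$. Moreover,

$$t_{l+1}=\eta^k(1+t_l)^k.$$

This map sends $[0,1]$ into itself and has derivative at least $\eta^k$. Hence the values $t_{L-1}(\mathbf x_i)$ lie in $[0,1]$, at mutual distances at least

$$\gamma:=\big(\eta^{L-1}\Delta^2/(3n^3)\big)^k,\qquad\text{where}\quad\log(1/\gamma)\le C(L^2+\log(n/\Delta)).$$

*Step 3: the last hidden layer.* Apply Lemma A.2 to these values with $\zeta_i=z_i/|\mathbf e\cdot\mathbf x_i|^K$, so that $|\zeta_i|\le|\mathbf v|^K/\Delta$. Let layer $L$ consist of the neurons $f(\nu_{L-1}-s_j\mu_{L-1})$, $j\le n$, with output weights $c_j$. At $\mathbf x_i$, the $j$th neuron equals $|\mathbf e\cdot\mathbf x_i|^Kf(t_{L-1}(\mathbf x_i)-s_j)$. Therefore $g_\Gamma(\mathbf x_i)=z_i$.

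Since $\|V^{L-1}\|_F^2\le5n$ and $\|V^L\|_F\le\sum_j|c_j|$, we obtain

$$\rho(\Gamma)^K\le m^K(1+3\eta^2)^{D/2}\,(5n)^{k/2}\cdot Cn(n/\gamma)^k\,|\mathbf v|^K/\Delta .$$

Finally, $\eta^2D\le k/(4(k-1))$, so $(1+3\eta^2)^{D/2}\le C$. Taking $K$th roots completes the proof. □

*Proof of Theorem 2.1.* Take $\mathbf w=e^\delta\tilde{\mathbf w}$, with $\tilde{\mathbf w}$ from Lemma A.1. For non-negative $\mathbf x\notin H_{\mathbf w}$ we have $|g_\Theta(\mathbf x)|\le e^{-\delta K}\le\Delta/(2n)$. This is (2.1).

Let $\mathbf v$ be as in (2.2). We claim that

$$T(\Theta)\le\|y\|_n^2-Q(\mathbf v). \tag{A.1}$$

For $\mathbf v=\mathbf 0$, compare $\Theta$ with the zero network. Otherwise put

$$\mathbf v'=\mathbf v+\frac{|\mathbf v|}{K\sqrt d}(1,\dots,1),\qquad\Delta'=\frac{\Delta}{2K\sqrt d}.$$

Then $|\mathbf v'|\le(1+1/K)|\mathbf v|$. Because the inputs are non-negative, we also have $\mathbf v'\cdot\mathbf x_i\ge\mathbf v\cdot\mathbf x_i$ and $\mathbf v'\cdot\mathbf x_i\ge\Delta'|\mathbf v'||\mathbf x_i|$.

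Lemma A.3 therefore applies to the distinct inputs, with $\mathbf v'$, $\Delta'$, $m=1$ and $z_i=y_i1_{H_{\mathbf v}}(\mathbf x_i)$. If $C_k$ is large enough, the resulting network satisfies

$$\rho(\Gamma)\le e^\delta|\mathbf v|\le e^{-\delta}|\mathbf w|=\rho(\Theta).$$

Its training error is $\|y\|_n^2-Q(\mathbf v)$, so Proposition 2.1(ii) gives (A.1).

Expanding the squares at the points outside $H_{\mathbf w}$ yields

$$\|g_\Theta-y1_{H_{\mathbf w}}\|_n^2=T(\Theta)-\big(\|y\|_n^2-Q(\mathbf w)\big)+\frac2n\sum_{i\colon\mathbf x_i\notin H_{\mathbf w}}y_ig_\Theta(\mathbf x_i).$$

The last term is at most $1/n$ by (2.1). Together with (A.1), this proves (2.2). □

### A.3. Proofs of Theorem 3.1 and Corollary 3.1

We need to shorten $\mathbf w$ while losing little of $H_{\mathbf w}$. On the cube this sometimes requires a small rotation.

**Lemma A.4.** *Under* (C) *or* (S), *for every $\mathbf w\in[0,\infty)^d$ and $\tau>0$ there is a $\mathbf v\in[0,\infty)^d$ with $|\mathbf v|\le e^{-\tau}|\mathbf w|$ and $\mathbb P(\mathbf x\in H_{\mathbf w}\setminus H_{\mathbf v})\le C_d\sqrt\tau$, where $C_d$ depends only on $d$.*

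*Proof.* By enlarging $C_d$ we may assume that $\tau\le1/(100d)$. Except in the last case below we take $\mathbf v=e^{-\tau}\mathbf w$, so that $H_{\mathbf w}\setminus H_{\mathbf v}\subset\{1<\mathbf w\cdot\mathbf x\le1+2\tau\}$.

Under (S), this slab misses the sphere unless $|\mathbf w|>1$. In that case it confines $\mathbf w\cdot\mathbf x/|\mathbf w|$ to an interval of length at most $2\tau$. On the whole sphere this variable has density proportional to $(1-t^2)^{(d-3)/2}\le(1-t^2)^{-1/2}$, so the interval has probability $O(\sqrt\tau)$. Restricting to the orthant costs a factor of at most $2^d$.

Under (C), write $\mathbf w=(w_0,\mathbf w')$. If $|\mathbf w'|\ge\sqrt\tau$, some coordinate of $\mathbf w'$ is at least $\sqrt{\tau/d}$. Conditioning on the other coordinates of $\mathbf u$ bounds the probability of the slab by $2\sqrt{d\tau}$.

Now suppose that $|\mathbf w'|<\sqrt\tau$, so that $0\le\mathbf w'\cdot\mathbf u\le1/10$. If $w_0\notin[1/2,3]$, the slab misses the cube. If $w_0\in[1/2,3]$, take

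$$\mathbf v=(w_0-46\tau,\ \mathbf w'+\sqrt\tau\,\mathbf e_1),$$

where $\mathbf e_1$ is the first coordinate vector. Since $46\tau\le w_0$ and $|\mathbf w|^2\le10$,

$$|\mathbf v|^2\le|\mathbf w|^2-46\tau w_0+3\tau\le|\mathbf w|^2-20\tau\le e^{-2\tau}|\mathbf w|^2 .$$

Moreover, $\mathbf v\cdot\mathbf x\ge\mathbf w\cdot\mathbf x$ unless $u_1<46\sqrt\tau$. □

*Proof of Theorem 3.1.* Let $\mathcal H$ be the class of sets $\{\mathbf x\colon\mathbf v\cdot\mathbf x>c\}$, which includes $\mathbb R^d$. For i.i.d. pairs $(\mathbf x_i,\xi_i)$, the maximal inequality for VC classes [12, Theorems 2.6.7 and 2.14.1] gives

$$\mathbb E\sup_{H\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\xi_i1_H(\mathbf x_i)-\mathbb E\,\xi_11_H(\mathbf x_1)\Big|\le C_d\sqrt{\frac{\mathbb E\xi_1^2}n}. \tag{A.2}$$

Apply this with $\xi_i=y_i^2$, $\epsilon_i^2$ and $g_*(\mathbf x_i)^2$. By Markov's inequality, all three suprema are at most $n^{-1/4}$ outside an event of probability $Cn^{-1/4}$.

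Take $\Delta=n^{-3}$. In both designs $\mathbf x/|\mathbf x|$ has a bounded density on the sphere, so a given pair of inputs fails to be $\Delta$-separated with probability at most $C\Delta$. A union bound and Chebyshev's inequality show that the hypotheses of Theorem 2.1 hold outside an event of probability $C/n$, with $\delta\le C(L^2+\log n)/K$. We work outside both exceptional events.

Let $\Theta$ be efficient. Take $H=H_{\mathbf w}$ from Theorem 2.1, and $\mathbf v$ from Lemma A.4 with $\tau=2\delta$. Since $\mathbb E[y^2\mid\mathbf x]\le b^2+\sigma^2$, inequality (2.2) gives

$$\|g_\Theta-y1_H\|_n^2\le(b^2+\sigma^2)C_d\sqrt{2\delta}+2n^{-1/4}+n^{-1}\le Cr_n^2.$$

Efficiency implies $T(\Theta)\le\|y\|_n^2\le C$, so both $\mathrm{err}(g_\Theta)$ and $\|y1_H-g_*\|_n$ are bounded by a constant. By the triangle inequality, their squares differ by at most $Cr_n$. Finally,

$$\|y1_H-g_*\|_n^2=\frac1n\sum_{i=1}^n\Big(\epsilon_i^21_H(\mathbf x_i)+g_*(\mathbf x_i)^2\big(1-1_H(\mathbf x_i)\big)\Big),$$

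which is within $3n^{-1/4}$ of $\sigma^2\mathbb P(\mathbf x\in H)+\mathbb E[g_*^21_{\{\mathbf x\notin H\}}]$. This proves (3.1), and (3.2) follows from Proposition 2.1(iii). □

*Proof of Corollary 3.1.* The hypotheses force $L\to\infty$, so $r_n\to0$ and (3.2) gives the lower bound.

For the upper bound, fix the sample. Solutions of (1.2) exist for $\lambda>0$ by compactness. Since $\lambda\hat\kappa\le\|y\|_n^2$, the squared error tends to $a^2$ as $\lambda\to\infty$. Almost surely, Lemma A.3 with $\mathbf v=\mathbf e_1$ and a small enough $\Delta$ provides an exact interpolant. Hence, as $\lambda\to0$, the training error tends to zero and the squared error tends to $\|\epsilon\|_n^2$. The latter converges in probability to $\sigma^2$. □

### A.4. Proof of Theorem 3.2

Part (ii) follows from (3.2), because $(\log n)/k^L\le k^{-C_t}$ and $L^2/k^L\to0$. Part (i) needs two lemmas. The first uses the peeling argument of [8]; the classes in its proof also appear in [7].

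**Lemma A.5.** *For fixed inputs with $|\mathbf x_i|\le R$, and noise as in Assumption 3.1,*

$$\mathbb E\sup_{\rho(\Theta)\le1}\Big|\frac1n\sum_{i=1}^n\epsilon_ig_\Theta(\mathbf x_i)\Big|\le\frac{2\sigma(2k)^LR^K}{\sqrt n}.$$

*Proof.* By homogeneity, assume $R=1$. Let $\mathcal F_0=\{\mathbf x\mapsto\mathbf v\cdot\mathbf x\colon|\mathbf v|\le1\}$, and let $\mathcal F_{l+1}$ be the absolutely convex hull of $\{f\circ g\colon g\in\mathcal F_l\}$. All these functions are bounded by one on the unit ball.

If $W$ has rows $W_j$, $\|W\|_F\le1$ and $|\mathbf v|\le1$, then $\sum_j|v_j||W_j|^k\le1$. By induction on the layers, every network whose matrices have norm at most one belongs to $\mathcal F_L$. Hence so does every $g_\Theta$ with $\rho(\Theta)\le1$.

Let $s_i$ be independent random signs, and put $S_l=\mathbb E\sup_{g\in\mathcal F_l}|\sum_is_i\epsilon_ig(\mathbf x_i)|$. The contraction principle [5, Theorem 4.12] states that applying 1-Lipschitz maps that vanish at zero to the coordinates at most doubles an expected absolute Rademacher supremum. Apply it conditionally on the noise, with the maps $t\mapsto\epsilon_i\min\{f(t/\epsilon_i),1\}/k$, taken to be zero if $\epsilon_i=0$. This gives $S_{l+1}\le2kS_l$. Also $S_0\le\sigma\sqrt n$, and symmetrization contributes the remaining factor of two. □

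**Lemma A.6.** *Let $g_*$ be continuous on the support of* (C), *and let $t>0$. There are $N$ and $M$ such that, for every $L\ge1$, some network $\Gamma$ of depth $L$ and widths at most $N$ satisfies $\rho(\Gamma)\le M$ and $|g_\Gamma-g_*|\le t$ on that support.*

*Proof.* Networks with one hidden layer, thresholds and a continuous non-polynomial activation are dense in the continuous functions on a cube [6]. Here the thresholds are supplied by the first input coordinate. This settles $L=1$.

For $L\ge2$, put $q=k^{L-1}$, $b=\max|g_*|$, and

$$\psi_q=q\big((g_*+b+1)^{1/q}-1\big)\in[0,2b].$$

As $L\to\infty$, these functions converge uniformly to $\log(g_*+b+1)$, so they form a totally bounded set. Given $t'\in(0,1]$, there is therefore a finite family of one-hidden-layer networks such that each $\psi_q$ is uniformly within $t'$ of some member $\phi$.

Let the first layer of $\Gamma$ contain the neurons of $\phi$ and the neuron $f(x_1)=1$. Let the second layer consist of $f(1+\phi/q)$ and $f(1)$. Use the $2\times2$ identity matrix in the remaining hidden layers, and the output weights $(1,-b-1)$. Then

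$$g_\Gamma=\max\{1+\phi/q,0\}^q-b-1,\qquad g_*=(1+\psi_q/q)^q-b-1.$$

The derivative of $s\mapsto\max\{1+s/q,0\}^q$ is at most $e^{|s|}$. Hence $|g_\Gamma-g_*|\le e^{2b+1}t'$, which is at most $t$ for small $t'$. All matrices have norm at most some $M_0\ge1$ that does not depend on $L$, so $\rho(\Gamma)\le M_0^{k/(k-1)}$. □

*Proof of Theorem 3.2(i).* Take

$$\lambda=4\sigma A_L(2k)^Ld^{K/2}n^{-1/4}.$$

By Proposition 2.1(i), Lemma A.5 with $R=\sqrt d$, and Markov's inequality, with probability at least $1-n^{-1/4}$ we have

$$\sup_{\|\Omega\|_F\le1}\Big|\frac2n\sum_{i=1}^n\epsilon_ig_\Omega(\mathbf x_i)\Big|\le\lambda. \tag{A.3}$$

We now use the basic inequality, as in [11] and [1, Theorem 2.1]. On the event (A.3), every feasible pair $(\kappa,\Omega)$ satisfies

$$\begin{aligned}\mathrm{err}^2(\hat\kappa g_{\hat\Omega})&\le\mathrm{err}^2(\kappa g_\Omega)+\frac2n\sum_{i=1}^n\epsilon_i(\hat\kappa g_{\hat\Omega}-\kappa g_\Omega)(\mathbf x_i)+\lambda(\kappa-\hat\kappa)\\&\le\mathrm{err}^2(\kappa g_\Omega)+2\lambda\kappa.\end{aligned}\tag{A.4}$$

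Take $\Gamma$ from Lemma A.6 with accuracy $\sqrt{t/2}$. It fits into the architecture once $n\ge N$. By Proposition 2.1(i), $g_\Gamma=\kappa g_\Omega$ for a feasible pair with $\kappa\le M^K/A_L$. Thus

$$\mathrm{err}^2(\hat\kappa g_{\hat\Omega})\le\frac t2+8\sigma(2k)^L(M\sqrt d)^Kn^{-1/4}\le\frac t2+e^{C'K}n^{-1/4},$$

where $C'>0$ depends on neither $L$ nor $n$. Choose $C_t$ so that $k^{-C_t}\le1/(8C')$. Then $e^{C'K}\le n^{1/8}$, and the claim follows. □

### A.5. Proof of Theorem 3.3

Let $\bar y_i$ be the average of the responses observed at the input $\mathbf x_i$. Since $T(\Theta)=\|y-\bar y\|_n^2+\|\bar y-g_\Theta\|_n^2$, replacing $y$ by $\bar y$ does not change the efficient parameters. Distinct inputs are $1/(2n)$-separated. With probability tending to one, Theorem 2.1 therefore applies to the data $(\mathbf x_i,\bar y_i)$ with $\Delta=n^{-3}$, and $\delta\to0$.

Given an efficient $\Theta$ and its vector $\mathbf w$, choose $\mathbf v$ by Lemma A.4 for design (C), with $\tau=2\delta$. On the segment $\{1\}\times[0,1]$, the sets $H_{\mathbf w}$ and $H_{\mathbf v}$ are nested, and $H_{\mathbf w}\setminus H_{\mathbf v}$ is an interval. Its probability under the grid design is therefore at most $C\sqrt\delta+1/n$. By (2.2) and Jensen's inequality,

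$$\|g_\Theta-\bar y1_{H_{\mathbf w}}\|_n^2\le\frac1n\sum_{i=1}^ny_i^21_{H_{\mathbf w}\setminus H_{\mathbf v}}(\mathbf x_i)+\frac1n .$$

The constant in (A.2) does not depend on the design. Hence the right-hand side tends to zero in probability, uniformly in $\Theta$.

Let $J$ be the set of indices whose input occurs exactly once. For $i\in J$ we have $\bar y_i=a+\epsilon_i$, so $(\bar y_i1_{H_{\mathbf w}}(\mathbf x_i)-a)^2\ge\min\{\epsilon_i^2,a^2\}$. Each grid point has probability $1/n$. Therefore, uniformly in $\Theta$,

$$\big(\mathrm{risk}(g_\Theta)-\sigma^2\big)^{1/2}\ge\Big(\frac1n\sum_{i\in J}(g_\Theta(\mathbf x_i)-a)^2\Big)^{1/2}\ge\Big(\frac1n\sum_{i\in J}\min\{\epsilon_i^2,a^2\}\Big)^{1/2}-o_{\mathbb P}(1).$$

We have $\mathbb E|J|=n(1-1/n)^{n-1}$, and changing one input changes $|J|$ by at most two. By the bounded differences inequality, $|J|/n\to e^{-1}$ in probability. Since $J$ is independent of the noise, the law of large numbers completes the proof. □

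### A.6. Proof of Theorem 3.4

Put $s=32(b^2+\sigma^2)/\sigma^2$ and assume $d\ge3$. The hypotheses force $L\to\infty$. Each event used below has probability tending to one and does not depend on $\Theta$.

*Case 1: $\rho(\Theta)\ge4s\sqrt d$.* Take $\mathbf v=s\sqrt d\,\mathbf e_1$, $\Delta=n^{-3}$ and $z_i=y_i1_{\{|\mathbf v\cdot\mathbf x_i|>1\}}$. By union bounds, the hypotheses of Lemma A.3 hold with probability tending to one. For small $c$ and large $n$, the resulting network has $\rho(\Gamma)\le4s\sqrt d$. Proposition 2.1(ii) then gives

$$T(\Theta)\le\frac1n\sum_{i=1}^ny_i^21_{\{|\mathbf v\cdot\mathbf x_i|\le1\}}.$$

The density of $\sqrt d\,x_1$ is at most $1/2$, so the right-hand side has mean at most $(b^2+\sigma^2)/s=\sigma^2/32$. With probability tending to one it is at most $\sigma^2/16$, and also $\|\epsilon\|_n\ge3\sigma/4$. Hence

$$\mathrm{err}(g_\Theta)\ge\|\epsilon\|_n-T(\Theta)^{1/2}\ge\sigma/2.$$

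*Case 2: $\rho(\Theta)<4s\sqrt d$.* We show that the network is nearly zero on a fixed fraction of the sample. Take $U$ from Lemma A.1. Write its non-zero rows as $4s\sqrt d\,\alpha_j\theta_j$, with $|\theta_j|=1$, $\alpha_j>0$ and $\sum_j\alpha_j^2\le1$. Represent $\mathbf x$ as $Z/|Z|$, with $Z$ standard Gaussian in $\mathbb R^d$, and put

$$M:=\sup_{0<\alpha\le1}\frac{-\log\mathbb P\big(|Z_1|\le\alpha^{1/k-1}/(32s)\big)}{\alpha^2}.$$

Because $k>1$, the numerator vanishes faster than any power of $\alpha$ as $\alpha\to0$. So $M$ is finite, and it depends only on $k$ and $s$.

Šidák's inequality [10] states that $\mathbb P(|\xi_j|\le t_j\text{ for all }j)\ge\prod_j\mathbb P(|\xi_j|\le t_j)$ for every centered Gaussian vector $(\xi_j)$. It gives

$$\mathbb P\big(|\theta_j\cdot Z|\le\alpha_j^{1/k-1}/(32s)\text{ for all }j\big)\ge e^{-M}.$$

If this event occurs and $|Z|\ge\sqrt d/2$, then $|(U\mathbf x)_j|\le\alpha_j^{1/k}/4$ for all $j$, and so $|U\mathbf x|_{2k}\le1/4$. Choose $d_0\ge3$ such that $\mathbb P(|Z|<\sqrt d/2)\le e^{-M}/2$ for all $d\ge d_0$. Then

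$$\mathbb P(|U\mathbf x|_{2k}\le1/4)\ge e^{-M}/2.$$

Let $\chi$ equal one on $[0,1/4]$, vanish on $[1/2,\infty)$, and be linear in between. The functions $\mathbf x\mapsto\chi(|U\mathbf x|_{2k})$ with $\|U\|_F\le4s\sqrt d$ are uniformly bounded and uniformly Lipschitz on the sphere, whatever the number of rows of $U$. By the Arzelà–Ascoli theorem they form a totally bounded class, so they obey a uniform law of large numbers.

Thus, with probability tending to one and for every such $U$, a fraction at least $e^{-M}/4$ of the inputs satisfies $|U\mathbf x_i|_{2k}\le1/2$. At these inputs $|g_\Theta(\mathbf x_i)|\le2^{-K}\le a/2$ for large $n$. Hence $\mathrm{err}^2(g_\Theta)\ge a^2e^{-M}/16$.

The theorem follows after decreasing $c$ so that $c\le\min\{\sigma^2/4,\ a^2e^{-M}/16\}$. □
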